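\documentclass{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ty}{\mathtt{t}}
\newcommand{\cm}{\mathtt{c}}
\newcommand{\id}{\mathtt{i}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}

\title[A Short Existence Proof for Games with Jump Signals]
{Is the next unit worth buying?\\ A short existence proof for equilibria in
investment games with finite-valued jump signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

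\begin{abstract}
Bank and Sedrakjan proved that investors with power utility, relative
performance concerns and private signals on price jumps have a signal-driven
equilibrium. Their model has finite jump activity, finite-valued signals, jump
sizes with all moments and compact position limits that exclude ruin. We give a
short, self-contained proof of their multi-agent theorem and of both of their
mean field theorems. One use of the product rule shows that a sign condition on
marginal gains implies optimality among all admissible strategies. For finitely
many investors, Brouwer's theorem then gives an equilibrium at once. In the mean
field game we apply Schauder's theorem to the rule ``hold each unit of stock
whose marginal gain is positive''. No HJB equation, maximum theorem or
measurable selection is needed. Under bounds on positions, jump losses and
market coefficients that are uniform across types, and integrability conditions
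on jumps and initial wealth, the proof also removes the requirement that there
be finitely many types or finitely many common marks.
\end{abstract}

\maketitle

\begin{description}
\item[Mathematics Subject Classification (2020)] 91G10, 91A06, 91A16
\item[Keywords] Portfolio games, jump signals, mean field equilibrium,
first-order conditions
\end{description}

\tableofcontents

\section{Introduction}

An investor who is warned of a price shock can change her position before the
shock arrives. If she is judged against her peers, the best change depends on
the warnings they may have received and on what they do about them. Is there a
rule for each investor, from signals to positions, that nobody wishes to
abandon?

Bank and Sedrakjan \cite{BS25} show that there is. Their main result is the
existence of a signal-driven equilibrium for power utility investors with
finite-valued signals, under moment conditions on the jumps and compact position
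limits that exclude ruin. It has three parts: finitely many investors
\cite[Theorem 2.10]{BS25}, a mean field with finitely many types
\cite[Theorem 3.11]{BS25}, and a mean field with infinitely many types but
finitely many common jump marks \cite[Theorem 3.13]{BS25}. Their proof first
solves the best response problem through a Hamilton--Jacobi--Bellman (HJB)
equation in two state variables. The verification uses a perturbation of wealth
and moment bounds for the running maximum of average wealth. Berge's theorem and
the measurable maximum theorem then give the regularity of best responses, and
each of the three parts has its own fixed point argument.

In this paper we prove all three parts without solving for a value function. We
work with one explicit quantity, the marginal gain $g$ from enlarging a position
after a given signal. When the wealth of any strategy is multiplied by the
marginal utility of a signal-driven candidate, the drift rate of the product is
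\emph{affine} in that strategy, with slope $g$. A sign condition on $g$
therefore implies optimality (Lemma~\ref{lem:test}). With finitely many
investors, the sign conditions say that a projected step in the direction $g$
leaves the strategies unchanged, and Brouwer's theorem applies
(Theorem~\ref{thm:nash}).

With infinitely many types, the set of signal-driven strategies is in general
only weakly compact. The average log return is nonlinear in the position $\pi$,
and so it need not be weakly continuous. It is, however, an affine function of
the indicator $q\mapsto\one_{\{q<\pi\}}$, which records the units of stock that
are held. We take this indicator as the unknown and update it to
$\one_{\{g>0\}}$. The update turns weak convergence into strong convergence, so
it has a fixed point (Theorem~\ref{thm:mfg}). This one argument gives both mean
field theorems of \cite{BS25}. Under Assumption~\ref{ass:mf}, which is weaker
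than the hypotheses made there, it allows types and common marks to be infinite
in number at the same time. We keep the restriction to finite-valued signals and
make no claim about uniqueness.

\bigskip

\textbf{Related literature.} The model is that of \cite{BS25}, which joins the
portfolio game of Lacker and Zariphopoulou \cite{LZ19} to the jump signals of
Bank and K\"orber \cite{BK22}. We know of no other proof of its existence
theorems. A single investor with jump signals and exponential utility is treated
in \cite{ADK26}. Portfolio games with jumps but without signals appear in
\cite{BH24,LHYZ24,JLWZ26}. The last of these uses marginal utility as the
adjoint process in a maximum principle, for a mean field with a single type.

The ideas behind our three steps are known in other settings. Verifying a
candidate by using its marginal utility as a deflator is the martingale method
of portfolio choice; see Kallsen \cite{Kal00} for L\'evy models and Nutz
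\cite[Section 5]{Nut12} for convex constraints. The projected step is the
textbook proof of the Hartman--Stampacchia theorem on variational inequalities
\cite[Chapter I]{KS80}. Relaxing strategies to gain weak compactness and
continuity goes back to Schmeidler \cite{Sch73} for nonatomic games, and to
Milgrom and Weber \cite{MW85} and Balder \cite{Bal88} for games with private
information. Replacing a function by the indicator of its subgraph is a familiar
device in the calculus of variations; see, e.g., \cite{PCBC10}. Our contribution
is to combine these ideas into a short proof for the present game.

No result of these works, or of \cite{BS25}, is used below. Beyond It\^o
calculus and basic measure and Hilbert space theory, we need only Schauder's
theorem \cite{Sch30}: \emph{a continuous map of a nonempty closed convex subset
of a Banach space into itself has a fixed point if its image is relatively
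compact.} For a compact convex subset of $\R^k$ this is Brouwer's theorem.

\bigskip

Section~\ref{sec:n} proves the optimality test and treats finitely many
investors. Section~\ref{sec:mf} treats the mean field game.

\section{The Multi-Agent Game}\label{sec:n}

Subsection~\ref{sec:model} recalls the model. Subsection~\ref{sec:test} gives
the optimality test used in both games, and Subsection~\ref{sec:nash} deduces
the existence of a Nash equilibrium.

\subsection{Market, Signals and Investor Types}\label{sec:model}

Fix $T>0$ and a probability space $(\Omega,\mathfrak A,\mathbb P)$ with a
$d$-dimensional Brownian motion $B$ and an independent Poisson random measure
$N(dt,de)$ of intensity $dt\otimes\nu(de)$. Here $\nu$ is a finite measure on a
Polish mark space $E$. We use the augmented filtration of $B$ and $N$.

\medskip

\textbf{Types.} An investor has initial wealth $x_0>0$ and interest rate
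$r\in\R$. Her stock has drift $\kappa\in\R$ and volatility vector $s\in\R^d$. A
mark $e$ produces the stock return $\eta(e)$ and sends her the signal
$\zeta(e)$, where $\eta,\zeta:E\to\R$ are measurable and the value $\zeta=0$
means that there is no signal. She has risk aversion
$\alpha\in(0,\infty)\setminus\{1\}$ and concern parameter $\theta\in[0,1]$. Her
utility of wealth $x$, when her peers' average wealth is $y$, is
\[
 u(x,y)=\frac{(xy^{-\theta})^{1-\alpha}}{1-\alpha}
       =\frac{x^{1-\alpha}y^{\beta}}{1-\alpha},
 \qquad \beta:=\theta(\alpha-1).
\]

\textbf{Strategies and Wealth.} Let $\cZ:=\{0\}\cup\{z:\nu(\zeta=z)>0\}$. As
$\zeta$ will be finite-valued, other signals almost surely never occur and the
positions assigned to them are irrelevant. For each $z\in\cZ$ we are given a
nonempty compact interval $\bar\Phi(z)=[L(z),U(z)]$. The set $\cA$ of
\emph{admissible strategies} consists of all families
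$\phi=(\phi(z))_{z\in\cZ}$ of predictable processes with
$\phi_t(z)\in\bar\Phi(z)$. The number $\phi_t(z)$ is the fraction of wealth held
in stock at time $t$ if the signal at that time is $z$. Wealth starts at $x_0$
and satisfies
\begin{equation}\label{eq:wealth}
 \frac{dX^\phi_t}{X^\phi_{t-}}
 =\big(r+\phi_t(0)(\kappa-r)\big)dt+\phi_t(0)\,s\cdot dB_t
  +\int_E\phi_t(\zeta(e))\eta(e)\,N(dt,de).
\end{equation}
A strategy $\pi\in\cA$ is \emph{signal-driven} if each $\pi(z)$ is a
deterministic constant.

\begin{assumption}\label{ass:n}
The investor's type has the following properties.
\begin{enumerate}
\item[(A1)] The map $\zeta$ takes finitely many values.
\item[(A2)] We have $\eta\in L^p(\nu)$ for all $p<\infty$.
\item[(A3)] There are $c\in(0,1]$ and $C<\infty$ such that all $z\in\cZ$ and
$q\in\bar\Phi(z)$ satisfy $|q|\le C$ and $1+q\eta\ge c$ $\nu$-a.e.\ on
$\{\zeta=z\}$.
\end{enumerate}
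\end{assumption}

\begin{remark}\label{rem:n}
This covers the multi-agent setting of \cite{BS25}, in which
$B=(W^0,\dots,W^{n+1})$ and $s^i\cdot B=\sigma^{0i}W^0+\sigma^iW^i$.
Assumption~2.3 there contains (A1). It also requires $\eta\ge-1$ a.e.\ and all
moments of $1+\eta$, which gives (A2). The compact intervals are chosen in
$\{0\}\cup\operatorname{int}\Phi(z)$, where $\Phi(z)$ is the set of $q$ with
$1+q\eta\ge0$ a.e.\ on $\{\zeta=z\}$. For small $c>0$, each of the finitely many
endpoints $q$ therefore has $q/(1-c)\in\Phi(z)$, that is, $1+q\eta\ge c$ a.e.\
on $\{\zeta=z\}$. This inequality is affine in $q$, so (A3) follows. Finally,
\cite{BS25} constrains $\phi_t(z)$ only at the signal $z$ actually observed.
Truncating every $\phi(z)$ to $\bar\Phi(z)$ then leaves wealth unchanged.
\end{remark}

We reset $(\eta,\zeta)$ to $(0,0)$ on the $\nu$-null set where $\zeta\notin\cZ$
or where $1+q\eta<c$ for $q=L(\zeta)$ or $q=U(\zeta)$. This changes no wealth
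process, and now
\begin{equation}\label{eq:bounds}
 1+q\eta(e)\ge c,\qquad
 |\log(1+q\eta(e))|\le\log\frac{1+C|\eta(e)|}{c}
 \qquad\text{for all }e\in E,\ q\in\bar\Phi(\zeta(e)).
\end{equation}
In particular, wealth is strictly positive. For signal-driven $\pi$, the
solution of \eqref{eq:wealth} is given by
\begin{equation}\label{eq:log}
 \log X^\pi_t=\log x_0+b^\pi t+\pi(0)\,s\cdot B_t
 +\int_E\log\big(1+\pi(\zeta(e))\eta(e)\big)\,N([0,t],de),
\end{equation}
where $b^\pi=r+\pi(0)(\kappa-r)-\frac12\pi(0)^2|s|^2$.

\subsection{Marginal Gains and an Optimality Test}\label{sec:test}

We call a positive process $Y$ a \emph{benchmark with coefficients $(v,\ell)$}
if
\[
 \log Y_t=\log y_0+bt+v\cdot B_t+\int_E\ell(e)\,N([0,t],de)
\]
for constants $y_0>0$, $b\in\R$, $v\in\R^d$ and a measurable function $\ell$
with $|\ell|\le\log H$ for some \emph{envelope}
$H\in\bigcap_{p<\infty}L^p(\nu)$. The investor's \emph{marginal gain} at the
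signal $z\in\cZ$ and the position $q\in\bar\Phi(z)$ is
\begin{equation}\label{eq:g}
 g(z,q;v,\ell):=\one_{\{z=0\}}\big(\kappa-r-\alpha q|s|^2+\beta\,s\cdot v\big)
 +\int_{\{\zeta=z\}}\eta\,(1+q\eta)^{-\alpha}\exp(\beta\ell)\,d\nu .
\end{equation}
The integrand is dominated by $c^{-\alpha}|\eta|H^{|\beta|}\in L^1(\nu)$. Hence,
if the $\ell_k$ have a common envelope,
\begin{equation}\label{eq:cont}
 q_k\to q,\quad v_k\to v,\quad \ell_k\to\ell\ \ \nu\text{-a.e.}
 \qquad\Longrightarrow\qquad g(z,q_k;v_k,\ell_k)\to g(z,q;v,\ell).
\end{equation}

\begin{lemma}\label{lem:test}
Let Assumption~\ref{ass:n} hold, let $Y$ be a benchmark with coefficients
$(v,\ell)$, and let $\pi$ be a signal-driven strategy with
\begin{equation}\label{eq:foc}
 (q-\pi(z))\,g(z,\pi(z);v,\ell)\le0
 \qquad\text{for all }z\in\cZ,\ q\in\bar\Phi(z).
\end{equation}
Then $u(X^\pi_T,Y_T)$ is integrable and
$\E[u(X^\phi_T,Y_T)]\le\E[u(X^\pi_T,Y_T)]$ for all $\phi\in\cA$.
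\end{lemma}

\begin{proof}
Let $D:=\partial_xu(X^\pi,Y)=(X^\pi)^{-\alpha}Y^\beta$. By \eqref{eq:log} and
It\^o's formula, there is a constant $a$ such that
\[
 \frac{dD_t}{D_{t-}}=a\,dt+h\cdot dB_t+\int_E(w-1)\,N(dt,de),
\]
where $h:=\beta v-\alpha\pi(0)s$ and
$w:=(1+\pi(\zeta)\eta)^{-\alpha}\exp(\beta\ell)$. Fix $\phi\in\cA$. With
$\bar N:=N-dt\otimes\nu$, define $M$ by $M_0=0$ and
\[
 dM_t=(h+\phi_t(0)s)\cdot dB_t
      +\int_E\big(w(1+\phi_t(\zeta)\eta)-1\big)\,\bar N(dt,de).
\]
Since $|\phi|\le C$ and $w(1+C|\eta|)\in L^2(\nu)$, this is a martingale with
$d\langle M\rangle_t\le\text{const}\cdot dt$. By stopping and Gronwall's lemma,
its stochastic exponential $\mathcal E(M)$ is a square-integrable martingale. It
is positive because $\Delta M>-1$. The product rule and \eqref{eq:g} give
\begin{align*}
 \frac{d(DX^\phi)_t}{(DX^\phi)_{t-}}
 &=\Big[a+r+\phi_t(0)(\kappa-r+s\cdot h)
   +\int_E\big(w-1+\phi_t(\zeta)\eta w\big)\,d\nu\Big]dt+dM_t\\
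 &=\Big[\gamma+\sum_{z\in\cZ}(\phi_t(z)-\pi(z))\,g(z,\pi(z);v,\ell)\Big]dt+dM_t
\end{align*}
for a constant $\gamma$ that does not depend on $\phi$. By \eqref{eq:foc} the
sum is nonpositive, and it vanishes for $\phi=\pi$. Thus
$D_TX^\phi_T\le D_0x_0\exp(\gamma T)\mathcal E(M)_T$, with equality for
$\phi=\pi$, and so
\[
 \E[D_TX^\phi_T]\le D_0x_0\exp(\gamma T)=\E[D_TX^\pi_T].
\]
In particular, $u(X^\pi_T,Y_T)=D_TX^\pi_T/(1-\alpha)$ is integrable. Concavity
of $u$ in $x$ gives
\[
 u(X^\phi_T,Y_T)\le u(X^\pi_T,Y_T)+D_T(X^\phi_T-X^\pi_T),
\]
and taking expectations finishes the proof.
\end{proof}

\subsection{Existence of a Nash Equilibrium}\label{sec:nash}

Consider investors $i=1,\dots,n+1$, where $n\ge1$, and mark their data with a
superscript $i$.

\begin{definition}
A profile $(\pi^1,\dots,\pi^{n+1})$ of admissible strategies is a \emph{Nash
equilibrium} if each $\pi^i$ maximizes $\E[u^i(X^{i,\phi}_T,\bar X^{-i}_T)]$
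over all $\phi\in\cA^i$, where
$\bar X^{-i}:=\big(\prod_{j\ne i}X^{j,\pi^j}\big)^{1/n}$.
\end{definition}

By Remark~\ref{rem:n}, the next statement contains \cite[Theorem 2.10]{BS25}.

\begin{theorem}\label{thm:nash}
If every investor satisfies Assumption~\ref{ass:n}, there is a Nash equilibrium
consisting of signal-driven strategies.
\end{theorem}

\begin{proof}
We may take the same $c$ and $C$ for all investors. The signal-driven profiles
form the finite-dimensional box $Q:=\prod_i\prod_{z\in\cZ^i}\bar\Phi^i(z)$. For
$\pi\in Q$, averaging \eqref{eq:log} shows that $\bar X^{-i}$ is a benchmark
with coefficients
\[
 v^i_\pi=\frac1n\sum_{j\ne i}\pi^j(0)s^j,\qquad
 \ell^i_\pi=\frac1n\sum_{j\ne i}\log\big(1+\pi^j(\zeta^j)\eta^j\big).
\]
By \eqref{eq:bounds}, the envelope $H=(1+C\sum_j|\eta^j|)/c$ serves for every
$\pi$. So by \eqref{eq:cont} the vector field $G$ with components
$G^i_z(\pi):=g^i(z,\pi^i(z);v^i_\pi,\ell^i_\pi)$ is continuous on $Q$.

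Let $P$ be the projection onto $Q$, which truncates each coordinate to its
interval. Brouwer's theorem gives $\pi\in Q$ with $\pi=P(\pi+G(\pi))$. If
$G^i_z(\pi)>0$, this forces $\pi^i(z)=U^i(z)$. If $G^i_z(\pi)<0$, it forces
$\pi^i(z)=L^i(z)$. Hence \eqref{eq:foc} holds for each investor, and
Lemma~\ref{lem:test} shows that $\pi$ is a Nash equilibrium.
\end{proof}

\section{The Mean Field Game}\label{sec:mf}

Subsection~\ref{sec:rep} describes the population and its average wealth.
Subsection~\ref{sec:units} rewrites the average in terms of the units of stock
held, and Subsection~\ref{sec:exist} constructs an equilibrium.

\subsection{The Representative Investor}\label{sec:rep}

Now $B=(W^0,W)$, where $W^0$ is common noise and $W$ is idiosyncratic. Marks
split in the same way: $e=(e^\cm,e^\id)\in E=E^\cm\times E^\id$ and
$\nu=\lambda\,\nu^\cm\otimes\nu^\id$, with $\lambda>0$ and probability measures
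$\nu^\cm,\nu^\id$. The common noise $\sigma$-field $\mathcal F^0_T$ is generated
by $W^0$ and $N(dt,de^\cm\times E^\id)$.

The representative investor draws her type $\ty$ from a probability space
$(\mathtt T,\mathcal T,\TT)$, independently of the noise. We write $\bar\E$ for
expectation under $\TT\otimes\mathbb P$. The data of
Subsection~\ref{sec:model} carry a superscript $\ty$, and
$s^\ty=(\sigma^{0\ty},\sigma^\ty)$. As in \cite{BS25}, the scalar parameters are
measurable in $\ty$, and $\eta^\ty(e)$ and $\zeta^\ty(e)$ are measurable in
$(\ty,e)$. By Fubini's theorem, the set $\{(\ty,z):z\in\cZ^\ty\}$ is measurable.

\begin{assumption}\label{ass:mf}
The population has the following properties.
\begin{enumerate}
\item[(M1)] Every type satisfies Assumption~\ref{ass:n}, with the same constants
$c$ and $C$. The endpoints $L^\ty(z)$ and $U^\ty(z)$ are measurable in
$(\ty,z)$.
\item[(M2)] We have $\eta\in L^p(\TT\otimes\nu)$ for all $p<\infty$.
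\item[(M3)] The parameters $r,\kappa,s$ are bounded on $\mathtt T$, and
$\log x_0\in L^1(\TT)$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:mf}
This follows from \cite[Assumption 3.1]{BS25} after discarding a null set of
types, who may hold no stock. That assumption contains (A1) and (M3). It also
requires $\eta\ge-1$, with all moments if there are finitely many types and with
a uniform upper bound otherwise. This gives (A2) and (M2). The intervals in
\cite{BS25} are
\[
 \bar\Phi^\ty(z)=\Big[-\frac{1-a^\ty}{\overline\eta^\ty(z)},\,
                      -\frac{1-b^\ty}{\underline\eta^\ty(z)}\Big],
\]
where $a^\ty,b^\ty\in(0,1]$ take finitely many values. Here
$\underline\eta^\ty(z)$ and $\overline\eta^\ty(z)$ are the essential infimum and
supremum of $\eta^\ty$ on $\{\zeta^\ty=z\}$, and it is assumed that
$\underline\eta^\ty(z)\le-c_0<0<c_0\le\overline\eta^\ty(z)$. So (A3) holds with
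$C=1/c_0$ and $c=\min_\ty(a^\ty\wedge b^\ty)$. The endpoints are measurable by
Fubini's theorem, since $\overline\eta^\ty(z)>x$ if and only if
$\nu(\zeta^\ty=z,\eta^\ty>x)>0$, and similarly for $\underline\eta^\ty(z)$.
\end{remark}

Assumption~\ref{ass:mf} is in force from now on. The modification leading to
\eqref{eq:bounds} is measurable in $(\ty,e)$, so we may use \eqref{eq:bounds}
for every type.

An admissible strategy of the representative investor is a field
$\phi^\ty_t(\omega,z)$ with values in $\bar\Phi^\ty(z)$ for $z\in\cZ^\ty$. It is
required to be $\bar{\mathcal P}\otimes\mathcal B(\R)$-measurable, where
$\bar{\mathcal P}$ is the predictable $\sigma$-field of the filtration enlarged
by the type. Up to indistinguishability, its section $\phi^\ty$ lies in
$\cA^\ty$ for almost every $\ty$. The strategy is \emph{signal-driven} if it is
a measurable function $\pi^\ty(z)$ of $(\ty,z)$ alone. Average wealth is then
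$\bar X^\pi_t:=\exp\bar\E[\log X^\pi_t\mid\mathcal F^0_T]$.

\begin{definition}\label{def:mfe}
A signal-driven strategy $\pi$ is a \emph{mean field equilibrium} if
\begin{equation}\label{eq:mfe}
 \bar\E[u(X^\phi_T,\bar X^\pi_T)]\le\bar\E[u(X^\pi_T,\bar X^\pi_T)]
 \qquad\text{for all admissible }\phi.
\end{equation}
\end{definition}

This is the notion of \cite[Definition 3.7]{BS25}. It presupposes that the two
expectations, which include an average over types, are defined in
$[-\infty,\infty]$. We shall prove optimality type by type, which needs no such
proviso and gives \eqref{eq:mfe} on integrating against $\TT$.

We first compute average wealth, in the same way as \cite[Lemma 3.6]{BS25}. Put
\[
 H(e^\cm):=\int\frac{1+C|\eta^\ty(e^\cm,e^\id)|}{c}\,
           \TT(d\ty)\,\nu^\id(de^\id).
\]
By (M2) and Jensen's inequality, $H$ has all moments under $\nu$. We ignore the
null set $\{H=\infty\}$.

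\begin{lemma}\label{lem:avg}
For signal-driven $\pi$, the process $\bar X^\pi$ is a benchmark with envelope
$H$ and coefficients
\begin{equation}\label{eq:avg}
 v_\pi=\Big(\int\sigma^{0\ty}\pi^\ty(0)\,\TT(d\ty),\,0\Big),\qquad
 \ell_\pi(e^\cm)=\int\log\big(1+\pi^\ty(\zeta^\ty(e))\eta^\ty(e)\big)\,
                 \TT(d\ty)\,\nu^\id(de^\id).
\end{equation}
\end{lemma}

\begin{proof}
Every term of \eqref{eq:log} is integrable under $\TT\otimes\mathbb P$, by
\eqref{eq:bounds} and Assumption~\ref{ass:mf}. Conditioning on $\mathcal F^0_T$
fixes $W^0$, the jump times and the common marks. The type, $W$ and the
idiosyncratic marks are independent of these and of one another. Integrating
them out gives \eqref{eq:avg}. Finally, \eqref{eq:bounds} and Jensen's
inequality give $|\ell_\pi|\le\log H$.
\end{proof}

\subsection{Positions as Collections of Units}\label{sec:units}

Equip the set $S:=\{(\ty,z,q):z\in\cZ^\ty,\ q\in\bar\Phi^\ty(z)\}$ with the
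finite measure
\[
 \rho(d\ty,dz,dq):=\TT(d\ty)\,\big(\delta_0+\nu\circ(\zeta^\ty)^{-1}\big)(dz)\,dq .
\]
Every $z\in\cZ^\ty$ is an atom of the middle factor. So ``$\rho$-a.e.'' means:
for almost every $\ty$, \emph{every} $z\in\cZ^\ty$ and almost every $q$. Let
\[
 \cK:=\{\chi\in L^2(\rho):0\le\chi\le1\}.
\]
This is a closed, bounded, convex subset of a Hilbert space, hence weakly
sequentially compact. We read $\chi(\ty,z,q)$ as the extent to which type $\ty$
holds the unit at level $q$ after the signal $z$.

For $\chi\in\cK$ and a monotone $C^1$ function $f$ of $q\in\bar\Phi^\ty(z)$,
write
\[
 [f(q)]^{\ty,z}_\chi:=f(L^\ty(z))
   +\int_{L^\ty(z)}^{U^\ty(z)}\chi(\ty,z,q)f'(q)\,dq .
\]
This number is affine in $\chi$ and lies between $f(L^\ty(z))$ and
$f(U^\ty(z))$. It equals $f(\pi^\ty(z))$ when $\chi=\one_{\{q<\pi^\ty(z)\}}$. We
use it to extend \eqref{eq:avg} to $\cK$:
\[
 v_\chi:=\Big(\int\sigma^{0\ty}[q]^{\ty,0}_\chi\,\TT(d\ty),\,0\Big),\qquad
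 \ell_\chi(e^\cm):=\int\big[\log(1+q\eta^\ty(e))\big]^{\ty,\zeta^\ty(e)}_\chi\,
                   \TT(d\ty)\,\nu^\id(de^\id).
\]

\begin{lemma}\label{lem:weak}
We have $|\ell_\chi|\le\log H$ for all $\chi\in\cK$. The maps
$\chi\mapsto v_\chi$ and $\chi\mapsto\ell_\chi(e^\cm)$, for each $e^\cm$ with
$H(e^\cm)<\infty$, are weakly continuous on $\cK$.
\end{lemma}

\begin{proof}
The two integrands are bounded in absolute value by $C|\sigma^{0\ty}|$ and, by
\eqref{eq:bounds}, $\log((1+C|\eta^\ty(e)|)/c)$. Jensen's inequality gives the
first claim. By the description of $\rho$-null sets above, the maps do not
depend on the version of $\chi$. For the same reason, dominated convergence
applies along $\rho$-a.e.\ convergent sequences. Passing to subsequences, we see
that the maps are norm continuous. A norm continuous affine real function on
$\cK$ is weakly continuous, because its sublevel and superlevel sets are closed
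and convex, hence weakly closed.
\end{proof}

\subsection{Existence of a Mean Field Equilibrium}\label{sec:exist}

By Remark~\ref{rem:mf}, the next statement contains
\cite[Theorems 3.11 and 3.13]{BS25}.

\begin{theorem}\label{thm:mfg}
Under Assumption~\ref{ass:mf}, there is a signal-driven strategy $\pi$ such
that, for every type $\ty$,
\[
 \E[u^\ty(X^{\ty,\phi}_T,\bar X^\pi_T)]
 \le\E[u^\ty(X^{\ty,\pi^\ty}_T,\bar X^\pi_T)]
 \qquad\text{for all }\phi\in\cA^\ty .
\]
In particular, $\pi$ is a mean field equilibrium.
\end{theorem}

\begin{proof}
For $\chi\in\cK$ let $G_\chi(\ty,z,q):=g^\ty(z,q;v_\chi,\ell_\chi)$. This
function is measurable on $S$ by Fubini's theorem and continuous in $q$ by
\eqref{eq:cont}. Define
\[
 \Gamma:\cK\to\cK,\qquad \Gamma(\chi):=\one_{\{G_\chi>0\}} .
\]
The map $q\mapsto\eta(1+q\eta)^{-\alpha}$ is strictly decreasing when
$\eta\ne0$. So \eqref{eq:g} leaves two possibilities for each pair $(\ty,z)$.
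Either $G_\chi(\ty,z,\cdot)$ is strictly decreasing for all $\chi$, or it equals
the constant $\one_{\{z=0\}}(\kappa^\ty-r^\ty)$ for all $\chi$. The second case
is the one where $\one_{\{z=0\}}s^\ty=0$ and $\eta^\ty=0$ a.e.\ on
$\{\zeta^\ty=z\}$.

Let $\chi_k\to\chi$ weakly in $\cK$. By Lemma~\ref{lem:weak} and
\eqref{eq:cont}, $G_{\chi_k}\to G_\chi$ pointwise on $S$. In both cases above,
$\Gamma(\chi_k)(\ty,z,q)\to\Gamma(\chi)(\ty,z,q)$ for all but at most one $q$.
By bounded convergence, $\Gamma(\chi_k)\to\Gamma(\chi)$ in the norm of
$L^2(\rho)$. Thus $\Gamma$ is norm continuous. Since $\cK$ is weakly
sequentially compact, the image of $\Gamma$ is also relatively compact in norm.
Schauder's theorem gives $\chi\in\cK$ with $\chi=\Gamma(\chi)$.

Define a signal-driven strategy by adding up the units held:
\[
 \pi^\ty(z):=L^\ty(z)+\int_{L^\ty(z)}^{U^\ty(z)}
             \one_{\{G_\chi(\ty,z,q)>0\}}\,dq\ \in\bar\Phi^\ty(z).
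\]
It is measurable by Fubini's theorem. As $G_\chi$ is nonincreasing in $q$,
\begin{equation}\label{eq:sign}
 G_\chi(\ty,z,q)>0\ \text{ for }q<\pi^\ty(z),\qquad
 G_\chi(\ty,z,q)\le0\ \text{ for }q>\pi^\ty(z).
\end{equation}
Hence $\chi=\one_{\{q<\pi^\ty(z)\}}$ $\rho$-a.e., and so
$(v_\chi,\ell_\chi)=(v_\pi,\ell_\pi)$. By Lemma~\ref{lem:avg}, these are the
coefficients of the benchmark $\bar X^\pi$. By \eqref{eq:sign} and continuity in
$q$, the value $G_\chi(\ty,z,\pi^\ty(z))$ is nonnegative if
$\pi^\ty(z)>L^\ty(z)$ and nonpositive if $\pi^\ty(z)<U^\ty(z)$. This is
\eqref{eq:foc} for type $\ty$ and $Y=\bar X^\pi$, so Lemma~\ref{lem:test}
completes the proof.
\end{proof}

\begin{remark}
The case studies of \cite[Section 4]{BS25} use one stock with log-normal jumps,
Gaussian common marks and two investor types. If signal quality is instead
spread over a continuum of types, neither mean field theorem of \cite{BS25}
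applies. Assumption~\ref{ass:mf} still holds for the intervals
$\bar\Phi^\ty(z)=[0,1-b]$, $b\in(0,1]$, with $c=b$ and $C=1$. So
Theorem~\ref{thm:mfg} gives an equilibrium for that population too.
\end{remark}

\end{document}
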